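# Sleeping under Smart Spoofing: A Binomial Trade-off between Robustness and Broadcasts in Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers on a strongly $r$-robust graph estimate the state of a noise-free linear system. Each has at most $f$ smart spoofers as neighbors, and in every update round a spoofer can overwrite or cancel the packets of $\beta\ge1$ other nodes. Without impersonation, one broadcast per node is enough. We determine the number needed under impersonation, within a factor of two, for deterministic protocols that know the round number and a bound $D$ on the depth of the graph, but not its topology. Let $2(q\beta+1)f<r\le 2((q+1)\beta+1)f$ with $q\ge1$, and let $b$ be the least integer with $\binom{q+b}{q}>D$. Then $b$ broadcasts per node suffice for each unstable mode, and $b/2$ are necessary. For fixed $r,f,\beta$ and $N$ nodes, the optimal total number of broadcasts is $\Theta(N^{1+1/q})$. In that regime, a bound of $\Omega(N^{1/q})$ for some node holds even for randomized protocols on a known undirected graph, if the spoofers see the coins already tossed.

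## 1 Introduction

Sensors that monitor a physical process often run on batteries, and transmission is a major part of their energy use. A resilient estimation scheme should therefore be judged both by the topology it requires and by how long it keeps the nodes transmitting.

Against Byzantine nodes, the second cost is small. In the certified propagation algorithm [3, 4], every node relays an accepted value once, and strong $(2f+1)$-robustness suffices [5]. The resilient observers of Mitra and Sundaram [2] likewise build their acyclic information graph with one broadcast per node.

Safi [1] introduced *smart spoofers*. These are Byzantine nodes that also use asynchrony to impersonate $\beta$ other nodes in each update period. The scheme of [1] assumes strong $(3(\beta+1)f+1)$-robustness, and its nodes no longer sleep after one broadcast. They repeat their message for a time $\bar K_j$, which is bounded in proportion to the longest path of the information graph [1, Proposition 2]. Nodes that do not know $\bar K_j$ repeat it forever. No lower bound is given there. We ask how much of this repetition is necessary.

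The difficulty is that a spoofer can visit many identities one after another. A node cannot add up votes from different rounds, so it needs many informed neighbors to speak *in the same round*. Those neighbors become informed at different times, and the early ones must speak again with the late ones. We show that the cost of arranging this is governed by a binomial coefficient.

Earlier work bounds other resources. Koo et al. [6] and Gilbert et al. [7] study spoofing and jamming with a bounded total budget of disruptions, whereas our budget is renewed every round. King et al. [8] minimize listening time. Faults that move between links go back to Santoro and Widmayer [9], and Fischer and Parter [10] study the number of rounds needed to tolerate them. We know of no earlier trade-off between graph robustness and the number of transmissions under impersonation.

Two ingredients are borrowed. Our schedule is the binomial transform of Bentley and Saxe [11] for dynamic data structures. Its optimality in that setting is studied in [11–13], where all items must be kept in a few components. An estimation protocol has no such obligation, so we prove the lower bound directly. We also use the standard method of two indistinguishable executions, in the form given in [2, Theorem 1].

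With $q$ and $b$ as in the abstract, and in the round model of Section 2, our contributions are the following.

- We give a scheme that recovers each unstable mode exactly in $D$ rounds, with at most $b$ broadcasts per node (Theorem 1).
- We prove that every deterministic protocol for unknown topologies needs $b/2$ broadcasts at some node. For fixed $r,f,\beta$ it needs $\Omega(N^{1+1/q})$ in total (Theorem 2).
- For such protocols, repetition for a time linear in the depth is unavoidable at the robustness assumed in [1] when $\beta\ge2$. Without a bound on the network size, some node must broadcast forever (Corollaries 1 and 2).
- For fixed $r,f,\beta$, the exponent $1/q$ at the busiest node survives randomization, two-way links and full knowledge of the graph, if the spoofers see past coins (Theorem 3).

Section 2 states the problem and Section 3 presents the scheme. Section 4 contains the proofs and an extension to general delays. Section 5 gives examples, and Section 6 concludes.

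## 2 Preliminaries and Problem Statement

### 2.1 Notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $N$ nodes. The in-neighbors of node $i$, called its neighbors, form the set $\mathcal N_i$.

**Definition 1** (Strong robustness [2]). The graph is *strongly $r$-robust* w.r.t. $\mathcal S\subset\mathcal V$ if every nonempty $\mathcal C\subseteq\mathcal V\setminus\mathcal S$ contains a node with at least $r$ neighbors outside $\mathcal C$.

Put $\mathcal L_0=\mathcal S$. Let $\mathcal L_m$ consist of the nodes outside the earlier layers that have at least $r$ neighbors in them. The graph is strongly $r$-robust exactly when these layers exhaust $\mathcal V$. Its *depth* is the index of the last nonempty layer.

For an integer $q\ge1$ and a real $x\ge1$, define
$$b_q(x)=\min\Big\{e\in\mathbb N:\binom{q+e}{q}>x\Big\}.$$
For fixed $q$, we have $b_q(x)\sim(q!\,x)^{1/q}$ as $x\to\infty$.

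### 2.2 System Dynamics and Distributed Observers

The plant and the measurements are
$$x[k+1]=Ax[k],\qquad y_i[k]=C_ix[k],\qquad x[k]\in\mathbb R^n .$$
As in [1], the eigenvalues of $A$ are real and simple. In an eigenbasis, the coordinate of a mode $\lambda$ equals $\lambda^kz$, where $z$ is its initial value. Modes with $|\lambda|<1$ can be estimated by zero. We call the other modes unstable.

Fix an unstable mode with eigenvector $\psi$. Its *sources* are $\mathcal S=\{i:C_i\psi\ne0\}$, and the other nodes are *followers*. A source obtains $z$ exactly from $y_i[0],\dots,y_i[n-1]$ by solving a Vandermonde system. Communication starts after these $n$ steps, and it remains to deliver $z$ to the followers.

The unstable modes can be treated in parallel, so we count broadcasts for one mode. The lower bounds use the scalar plant $x[k+1]=\lambda x[k]$ with $|\lambda|\ge1$, where $C_i=1$ for sources and $C_i=0$ for followers.

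### 2.3 Adversarial Model

The set $\mathcal A$ of spoofers is *$f$-local*: every regular node $i\notin\mathcal A$ has $|\mathcal N_i\cap\mathcal A|\le f$. The spoofers cooperate. They know the graph, the protocol, the state and everything that has happened so far.

As in [1], a node keeps one slot for each neighbor, holding the last packet received under that identity. Slots initially hold the empty packet.

**Assumption 1** (Rounds). Each round $t=1,2,\dots$ has three stages.

1. Every regular node broadcasts a packet or stays silent. A broadcast is written into the sender's slot at each out-neighbor.
2. Every spoofer chooses at most $\beta$ identities besides its own. At each of its out-neighbors, it may overwrite the slots of these identities and of its own with arbitrary packets.
3. Every regular node reads the contents of its slots. It may then reset them to the empty packet.

A spoofer can thus cancel a broadcast by restoring the previous content of a slot. Remark 3 treats nodes that can detect this.

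In [1], nodes update at least once every $\bar k$ steps, and a spoofer uses $\alpha$ identities per step. Assumption 1, with $\beta=\alpha\bar k-1$ [1, Lemma 1], is the case in which all nodes update at multiples of $\bar k$ and forged packets land after genuine ones. Our lower bounds therefore apply to that model whenever the update instants are outside the protocol's control. Section 4.5 extends the upper bound to general update times and delays.

### 2.4 Problem Statement

The *history* of a node consists of its measurements and its slot readings. A protocol determines each node's actions and estimates from its history. Memory and packet size are unrestricted. Unless stated otherwise, protocols are deterministic. A node knows $A$, $C_i$, the time, the sets $\mathcal V,\mathcal S,\mathcal N_i$ and the parameters $f,\beta,r,D$, but not the other edges.

**Definition 2** (Resilient omniscience [1]). A protocol achieves *resilient omniscience* on $\mathcal G$ if $\hat x_i[k]-x[k]\to0$ at every regular node, for every initial state and every $f$-local attack.

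**Definition 3** (Broadcast complexity). For $D\ge1$, let $B^*(r,D)$ be the least $B$ for which some protocol achieves resilient omniscience for the scalar plant on all strongly $r$-robust graphs of depth at most $D$, with no regular node ever making more than $B$ broadcasts.

Throughout, $f,\beta\ge1$ and $r\ge2(\beta+1)f+1$. Smaller $r$ is infeasible, as noted after Lemma 2. Put
$$h=2\beta f,\qquad w=r-2f,$$
and define the integer $q\ge1$ by
$$qh<w\le(q+1)h. \tag{1}$$

## 3 Resilient Distributed Observers with Few Broadcasts

### 3.1 The Broadcast Schedule

For integers $p,e\ge0$, we define a list $\Sigma(p,e)$ of $\binom{p+e}{p}-1$ integer intervals $I_1,I_2,\dots$, in which $I_t$ ends at $t$. This is the binomial transform of [11].

The list is empty if $p=0$ or $e=0$. Otherwise put $u=\binom{p+e-1}{p}$. The list consists of $\Sigma(p,e-1)$, then $I_u=[1,u]$, then $\Sigma(p-1,e)$ shifted by $u$. Pascal's rule gives the stated length.

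**Lemma 1.** Every integer lies in at most $e$ intervals of $\Sigma(p,e)$. For every $t$ up to the length of the list, $[1,t]$ is the union of at most $p$ of the intervals $I_1,\dots,I_t$.

*Proof.* Use induction on $p+e$. An integer $s\le u$ lies in $I_u$ and in at most $e-1$ intervals of the first part. An integer $s>u$ lies only in intervals of the last part, hence in at most $e$. For $t<u$, the cover comes from the first part. For $t\ge u$, take $I_u$ and at most $p-1$ intervals of the last part. ∎

### 3.2 State Estimation by Follower Nodes

When follower $i$ reads a value $v$ in the slot of $\ell$ in round $t$, it records the *report* $(\ell,t,v)$.

**Definition 4** (Explicable reports). A set of reports is *explicable* if there is a set $F\subseteq\mathcal N_i$ with $|F|\le f$ such that, in every round, the reports involve at most $\beta f$ identities outside $F$.

**Algorithm 1.** Let $I_1,\dots,I_D$ be the first $D$ intervals of $\Sigma(q,b_q(D))$. Each source holds $z$ and has *index* 1. In round $t=1,\dots,D$:

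1. A node that holds a value broadcasts it if its index lies in $I_t$.
2. A follower that holds no value records its reports and resets its slots.
3. If its reports with some value $v$, over all rounds so far, are not explicable, the follower accepts $v$ and takes index $t+1$.

A node holding $v$ estimates the mode by $\lambda^kv$. No node broadcasts after round $D$.

## 4 Main Results

### 4.1 Analysis of the Estimation Scheme

**Theorem 1.** Let Assumption 1 hold, and let $\mathcal G$ be strongly $r$-robust w.r.t. $\mathcal S$ with depth at most $D$. Under Algorithm 1 and any $f$-local attack, every regular node of $\mathcal L_m$ holds $z$ by the end of round $m$. No regular node broadcasts more than $b_q(D)$ times.

*Proof.* The bound on broadcasts is the first part of Lemma 1.

We next show, by induction on rounds, that no regular node accepts a wrong value. Suppose all regular broadcasts so far carry $z$. Slots are reset every round, so a report of $v\ne z$ under a regular identity was forged in the round of that report. At most $\beta f$ regular identities are forged at node $i$ in one round. Hence the reports of $v$ are explicable with $F=\mathcal A\cap\mathcal N_i$.

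For progress, use induction on $m$. Let $i\in\mathcal L_m$ be a regular follower that has not accepted before round $m$. It has at least $r-f$ regular neighbors in earlier layers, and their indices are at most $m$.

Fix any $F$ with $|F|\le f$. At least $r-2f>qh$ of these neighbors lie outside $F$. By Lemma 1, at most $q$ of the intervals $I_1,\dots,I_m$ cover their indices. So in some round $t\le m$, more than $h=2\beta f$ of them broadcast $z$. At most $\beta f$ of these packets are overwritten, and node $i$ records more than $\beta f$.

As $F$ was arbitrary, the reports of $z$ are not explicable, and $i$ accepts $z$ in round $m$. ∎

Running one copy for each unstable mode gives resilient omniscience for the plant of Section 2.2, provided the graph condition holds for each such mode.

**Remark 1** (Inexact sources). Equality tests can be avoided. Suppose the regular sources hold different values. Run the schedule with any $q\ge1$ such that $r>3(q\beta+1)f$. Accept a reported value $v$ when neither the reports with values $\le v$ nor those with values $\ge v$ are explicable. By the argument above, every accepted value lies between the smallest and the largest regular source value.

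Suppose a regular node of $\mathcal L_m$ has accepted nothing by round $m$. Then its reports are a union of two explicable sets. Indeed, if they are not explicable as a whole, split them just below the least $v$ for which the reports with values $\le v$ are not explicable. So outside some set of at most $2f$ identities, at most $2\beta f$ identities report in each round. By induction on $m$, more than $3q\beta f$ regular neighbors outside that set have index at most $m$. More than $3\beta f$ of them broadcast in one round, and more than $2\beta f$ are recorded. This is a contradiction.

### 4.2 Indistinguishable Executions

We compare two executions on the same graph, with $x[0]=\sigma$ in execution $\sigma\in\{0,1\}$. Their states differ by $|\lambda|^k\ge1$. If a regular follower has the same history in both for all time, omniscience fails in one of them.

**Lemma 2.** Let $F^0,F^1$ be disjoint sets of $f$ nodes, where the nodes of $F^\sigma$ are spoofers in execution $\sigma$ and regular in the other. Let $Y$ be a set of followers that are regular in both executions. Suppose each of them has all of $F^0\cup F^1$ as neighbors, and no other spoofer as a neighbor. Suppose also that:

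- each node of $Y$ has the same history in both executions before round $t$;
- there is a set $M$ of at most $h$ nodes, disjoint from $F^0\cup F^1$, such that every neighbor of $Y$ outside $M\cup F^0\cup F^1$ acts identically in stage 1 of round $t$ in both executions.

Then the spoofers can keep the histories of $Y$ equal through round $t$.

*Proof.* After stage 1, the slots of $Y$ can differ between the executions only at identities in $M\cup F^0\cup F^1$. Distribute $M$ among the $2f$ nodes of $F^0\cup F^1$, giving at most $\beta$ identities to each. Let $M^\sigma$ be the share of $F^\sigma$.

In execution $\sigma$, the spoofers overwrite the slots of $F^\sigma\cup M^\sigma$ at $Y$ with the contents these slots have in execution $1-\sigma$. Nobody overwrites those slots in execution $1-\sigma$, so all readings agree. The spoofers obtain the required contents by simulating the other execution up to the current round. ∎

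In particular, a single follower whose neighbors are $2f+h$ sources can be deceived forever. So no protocol exists for $r\le2(\beta+1)f$.

### 4.3 A Lower Bound for Unknown Topologies

Fix integers $J\ge2$ and $g\ge w$. Take disjoint *blocks* $W_1,\dots,W_J$ of $g$ nodes each, and write $U_j=W_1\cup\dots\cup W_j$. For each $j\ge2$, add two new disjoint sets $F_j^0,F_j^1$ of $f$ nodes each. Isolated nodes may also be added, so any $N\ge J(g+2f)$ is possible.

The followers are the nodes of $W_2,\dots,W_J$. All other nodes are sources and have no neighbors. For $j\ge2$, every node of $W_j$ has the neighbor set
$$P_j\cup F_j^0\cup F_j^1,\qquad P_j\subseteq U_{j-1},\quad |P_j|=w .$$
For every choice of $P_2,\dots,P_J$, the graph is strongly $r$-robust and has depth at most $J-1$. In execution $\sigma$, the spoofers are the $f$-local set $\bigcup_jF_j^\sigma$.

We define the attack block by block, together with times $T_j$. Put $T_1=0$. A node of $W_j$ belongs to the set $M_t$ if $t>T_j$ and it broadcasts in round $t$ in at least one execution. For $P\subseteq U_{j-1}$, let
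$$T(P)=\min\{t:|P\cap M_t|>h\},\qquad T_j=T(P_j),$$
where $\min\emptyset=\infty$. In rounds $t<T_j$, the spoofers of block $j$ apply Lemma 2 with $Y=W_j$ and $M=P_j\cap M_t$. From round $T_j$ on, they do nothing.

By induction on $j$ and $t$, each node of $W_j$ has equal histories before every round $t\le T_j$. Indeed, a node of $P_j\setminus M_t$ is either silent in both executions or still has equal histories. In both cases it acts identically, so Lemma 2 applies.

**Lemma 3.** Suppose a protocol achieves resilient omniscience on all these graphs. Then $P_2,\dots,P_J$ can be chosen so that $T_1<\dots<T_J<\infty$ and, for every $j<J$, every $w$-subset of $U_j$ has more than $h$ members in some $M_t$ with $t\le T_{j+1}$.

*Proof.* The behavior of $U_j$ in both executions depends only on $P_2,\dots,P_j$. Once these are chosen, $T(P)$ is determined for every $w$-subset $P$ of $U_j$. It is finite, since otherwise the choice $P_{j+1}=P$ would keep the histories of $W_{j+1}$ equal forever.

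Choose $P_{j+1}$ to maximize $T(P)$. Every $w$-subset of $W_j$ has $T(P)>T_j$, so $T_{j+1}>T_j$. ∎

Fix this choice. For a nonempty $X\subseteq U_{J-1}$, define the *deadline* $d(X)=T_{j+1}$, where $W_j$ is the highest block that meets $X$. Call $X$ *scattered* if
$$|X\cap M_t|\le h\quad\text{for all } t\le d(X).$$
Nonempty subsets of scattered sets are scattered. By Lemma 3, **no scattered set has $w$ or more nodes**. The next lemma shows that rare broadcasts produce such a set. Put
$$\nu(p,e)=\big(g+(q+2)h\big)\binom{p+e}{p}-(g+h).$$

**Lemma 4.** Let $0\le p\le q$ and $e\ge0$. Suppose $X\subseteq U_{J-1}$ has at least $\nu(p,e)$ nodes, each lying in at most $e$ of the sets $M_t$ with $t\le d(X)$. Then $X$ contains a scattered set of $(p+1)h$ nodes.

*Proof.* If $p=0$ or $e=0$, then $\nu(p,e)=(q+1)h$, and any $(p+1)h$ nodes of $X$ are scattered. Otherwise we use induction on $p+e$ and the identity
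$$\nu(p,e)=\nu(p,e-1)+h+g+\nu(p-1,e).$$

List $X$ in order of blocks. Let $X_1$ be the first $\nu(p,e-1)+h$ nodes. Skip the next $g$ nodes, and let $X_2$ be the rest, so $|X_2|\ge\nu(p-1,e)$. Blocks have $g$ nodes, so every block meeting $X_2$ is higher than every block meeting $X_1$. Hence $X_2$ misses $M_t$ for all $t\le d(X_1)$.

Let $Z$ consist of the nodes of $X_1$ that lie in exactly $e$ of the sets $M_t$ with $t\le d(X_1)$. If $|Z|<h$, apply the case $(p,e-1)$ to $X_1\setminus Z$.

Otherwise choose $Z'\subseteq Z$ with $|Z'|=h$. These nodes have used their whole allowance, so they miss $M_t$ for $d(X_1)<t\le d(X)$. The case $(p-1,e)$ gives a scattered set $Y\subseteq X_2$ of $ph$ nodes.

For $t\le d(X_1)$, the set $M_t$ meets $Z'\cup Y$ only in $Z'$. For $d(X_1)<t\le d(Y)$, it meets it only in $Y$. Both intersections have at most $h$ nodes, and $d(Z'\cup Y)=d(Y)$. So $Z'\cup Y$ is scattered. ∎

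**Theorem 2.** Let Assumption 1 hold, and consider deterministic protocols with the knowledge specified in Section 2.4.

(a) For every $D\ge1$,
$$\tfrac12\,b_q(D)\le B^*(r,D)\le b_q(D).$$

(b) Let $N\ge8r$. Suppose a protocol achieves resilient omniscience on all strongly $r$-robust graphs with $N$ nodes. Then there is such a graph with at most $rN$ edges, and an execution on it, in which the regular nodes make at least
$$\frac N{10}\,b_q\!\Big(\frac N{8r}\Big)$$
broadcasts in total. Algorithm 1 with $D=N$ makes at most $N\,b_q(N)$.

*Proof.* The upper bounds follow from Theorem 1. Since $(q+1)h\ge w$, Lemma 4 with $p=q$ shows that, for every $e\ge0$,
$$\text{fewer than }\nu(q,e)\text{ nodes of }U_{J-1}\text{ lie in at most }e\text{ of }M_1,\dots,M_{T_J}. \tag{2}$$

(a) Take $J=D+1$, $g=(q+2)hD$ and $e=b_q(D)-1$. Then $\binom{q+e}{q}\le D$, so
$$\nu(q,e)\le\big(g+(q+2)h\big)D-g-h=gD-h<|U_{J-1}|.$$
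By (2), some node lies in at least $b_q(D)$ of the sets $M_t$. It broadcasts at least $b_q(D)/2$ times in one of the two executions.

(b) Take $g=w$, $J=\lfloor N/r\rfloor\ge8$ and $e=b_q(N/(8r))-1$. Then $\binom{q+e}{q}\le J/8$. By (1), $g+(q+2)h<4w$, so $\nu(q,e)<wJ/2-w$.

Since $|U_{J-1}|=w(J-1)$, statement (2) gives more than $wJ/2$ nodes that each lie in at least $e+1$ of the sets $M_t$. We have $w>r/2$ and $J>8N/(9r)$, so $wJ/2>N/5$. The two executions together therefore contain at least $(e+1)N/5$ regular broadcasts, and one of them contains at least half. ∎

For fixed $r,f,\beta$, both bounds in (b) have order $N^{1+1/q}$.

**Remark 2.** All the broadcasts counted above occur by round $T_J$. Before that round, the followers in $W_J$ cannot tell the two initial states apart. The bound therefore also limits the start-up cost of schemes that go on transmitting afterwards, such as the one in [1].

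**Corollary 1.** At the robustness $r=3(\beta+1)f+1$ of [1], we have $D/2\le B^*(r,D)\le D$ if $\beta\ge2$, and $B^*(r,D)=\Theta(\sqrt D)$ if $\beta=1$. For any $r$, a budget of $B$ broadcasts per node requires $q>D^{1/(2B)}-1$.

*Proof.* For the first claim, $q=\lfloor(3\beta+1)/(2\beta)\rfloor$. This equals 1 for $\beta\ge2$ and 2 for $\beta=1$. For the second claim, $b_q(D)\le2B$ gives $D<\binom{q+2B}{q}\le(q+1)^{2B}$. ∎

**Corollary 2.** Suppose a deterministic protocol achieves resilient omniscience on all finite strongly $r$-robust graphs, without being given $\mathcal V$, $\mathcal S$ or any bound on size or depth. Then in some execution on a finite graph, a regular node broadcasts infinitely often.

*Proof.* Take $g=w$ and continue the construction of Lemma 3 indefinitely. Each finite initial part is an admissible graph, and adding blocks does not change its behavior.

Suppose every node lies in only finitely many $M_t$. Choose $q+1$ sets of $h$ nodes from successively higher blocks. Take each from a block $W_j$ such that $T_j$ exceeds every $t$ for which $M_t$ meets an earlier set. Their union is scattered and has at least $w$ nodes, a contradiction. So some node broadcasts infinitely often in one of the two executions. ∎

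### 4.4 Known Topologies and Randomized Protocols

The graph in Theorem 2 was built against a given protocol. We now give one graph that is hard for all protocols. Each node may draw a fresh random variable at the start of every round. The spoofers see all draws made so far, but no future draws.

**Theorem 3.** Let Assumption 1 hold and let $N\ge3h\,2^q$. There is an undirected strongly $r$-robust graph on $N$ nodes with the following property. Suppose a randomized protocol, designed for this graph, achieves omniscience with probability at least $2/3$ for every initial state and every attack by at most $f$ spoofers in total. Then, for some initial state and some such attack, the expected number of broadcasts of some regular node is at least
$$\frac{1}{6qh}\Big\lfloor\Big(\frac N{3h}\Big)^{1/q}\Big\rfloor .$$

*Proof.* **The graph.** Put $\kappa=\lfloor(N/(3h))^{1/q}\rfloor\ge2$. Take a complete $\kappa$-ary tree of height $q$, and number its leaves $1,\dots,\kappa^q$ from left to right. Give each tree vertex $u$ its own set $X_u$ of $h$ network nodes.

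Let the *bag* $Q_j$ be the union of the sets $X_u$ on the path from the root to leaf $j$. Let $Q_{\kappa^q+1}=\{i^*\}$ for one further node $i^*$. Each node lies in consecutive bags.

Join all pairs of nodes in $Q_j\cup Q_{j+1}$, for $1\le j\le\kappa^q$. Add disjoint sets $F^0,F^1$ of $f$ nodes, joined to all other nodes. This uses at most $2h\kappa^q+2f+1\le3h\kappa^q\le N$ nodes. Pad with nodes joined only to $F^0\cup F^1$. The sources are $Q_1$, $F^0$, $F^1$ and the padding.

A follower whose first bag is $Q_{j+1}$ is adjacent to the $(q+1)h+2f\ge r$ nodes of $Q_j\cup F^0\cup F^1$. So the graph is strongly $r$-robust.

For $j\le\kappa^q$, let $Y_j$ be the set of followers whose first bag has index greater than $j$. Then $i^*\in Y_j$, and all neighbors of $Y_j$ lie in $Y_j\cup Q_j\cup F^0\cup F^1$.

**The attack.** Run both executions with the same random draws, and let $F^\sigma$ be the spoofers in execution $\sigma$. The spoofers can simulate the other execution from the draws made so far, so Lemma 2 remains valid.

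We maintain a pointer $j$, initially 1, such that the nodes of $Y_j$ have equal histories. In each round, let $M$ be the set of nodes of $Q_j$ that broadcast in at least one execution. If $|M|\le h$, apply Lemma 2 to $Y_j$ and $M$.

Otherwise $M$ meets at least two sets $X_u$. Let $u$ be the vertex nearest the root for which $X_u$ meets $M$. It is not a leaf. *Charge* $u$, and let $u'$ be its child on the path to leaf $j$. Let $j'$ be one more than the number of the last leaf in the subtree of $u'$. If $j'>\kappa^q$, the attack *stops*.

If $j'\le\kappa^q$, the path to leaf $j'$ avoids $u'$. So $M\cap Q_{j'}\subseteq X_u$, and this set has at most $h$ nodes. The nodes of $Q_{j'}\setminus Q_j$ and of $Y_{j'}$ lie in $Y_j$, so they act identically in both executions. Apply Lemma 2 to $Y_{j'}$ and $M\cap Q_{j'}$, and move the pointer to $j'$.

**The count.** Let $c_u$ be the number of charges to $u$, and let $\delta(u)$ be its depth in the tree. A charge to $u$ advances the pointer by at most $\kappa^{q-\delta(u)-1}$. Stopping requires a total advance of $\kappa^q$. So if the attack stops, then
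$$\Phi:=\sum_{u\text{ not a leaf}}c_u\,\kappa^{-\delta(u)}\ge\kappa .$$

Let $B$ be the largest expected number of broadcasts of a regular node in either execution. Each charge to $u$ comes with a broadcast by a node of $X_u$ in one of the executions, so $\mathbb E\,c_u\le2hB$. There are $\kappa^\delta$ vertices at depth $\delta$. Hence $\mathbb E\,\Phi\le2qhB$.

Both executions achieve omniscience together with probability at least $1/3$. On that event the attack must stop, since otherwise $i^*$ has equal histories forever. Therefore $\kappa/3\le\mathbb E\,\Phi\le2qhB$. ∎

For fixed $r,f,\beta$, this matches the bound $b_q(N)=O(N^{1/q})$ of Theorem 1.

**Remark 3** (Detectable arrivals). Suppose a node can also sense whether a slot was written during the round, so that broadcasts cannot be cancelled. Lemma 2 then holds with $h=\beta f$. In both executions, the spoofers overwrite all slots of $M$ with one fixed packet. Under their own identities, they copy their actions from the other execution.

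The lower bounds of Theorems 2 and 3 follow with this $h$, and with $q$ replaced by $\lceil w/(\beta f)\rceil-1\in\{2q,2q+1\}$. Theorem 1 is unchanged. The cost remains polynomial for fixed parameters, but in this variant our exponents do not match.

### 4.5 General Update Times and Delays

**Proposition 1.** Suppose the nodes share a clock and update at least once in any $\bar k$ consecutive steps. Suppose all packets, including forged ones, are delayed by at most $\bar\tau$ steps, and each spoofer uses at most $\alpha$ identities per step. Then Theorem 1 holds with rounds of $2\bar k+\bar\tau$ steps and with $\beta$ replaced throughout by $\tilde\beta=\alpha(3\bar k+2\bar\tau)$. Each acceptance takes effect at the node's first update of the following round.

*Proof.* At its first update in a round, a node applies the acceptance test to the completed rounds, and then broadcasts if it is scheduled. Followers read and reset their slots at every update. They label each report with the round in which it is read.

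A genuine packet arrives within the first $\bar k+\bar\tau$ steps of its round. It is therefore read in that round unless it is overwritten.

Consider a forged packet that is read in the round, or that overwrites one of the round's genuine packets before it is read. It arrived at most $\bar k$ steps before the round began, so it was sent within a window of $3\bar k+2\bar\tau$ steps. Hence at most $\tilde\beta f$ regular identities are affected at each node in each round. These are the only facts about communication used in the proof of Theorem 1. ∎

## 5 Numerical Examples

**Scenario 1.** Take $f=\beta=1$ and $r=7$, so that $q=2$. For $D=9$, the schedule $\Sigma(2,3)$ is
$$[1,1],\ [2,2],\ [1,3],\ [4,4],\ [4,5],\ [1,6],\ [7,7],\ [7,8],\ [7,9].$$
Sources broadcast in rounds 1, 3 and 6. A follower of index 4 broadcasts in rounds 4, 5 and 6. No node broadcasts more than three times.

**Scenario 2.** Take $f=1$, $\beta=2$ and $D=1000$. Theorem 2(a) gives the following values.

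| Robustness $r$ | $q$ | Broadcasts necessary | Broadcasts sufficient |
|---|---|---|---|
| 7–10 | 1 | 500 | 1000 |
| 11–14 | 2 | 22 | 44 |
| 15–18 | 3 | 9 | 17 |
| 19–22 | 4 | 5 | 10 |
| 43–46 | 10 | 2 | 4 |

The condition of [1] is $r=10$. At that value, every deterministic protocol for unknown topologies makes some node broadcast 500 times in the worst case. One more unit of robustness brings the sufficient number down to 44.

## 6 Conclusion

Impersonation forces informed nodes to speak together, and this has a cost that Byzantine attacks alone do not impose. In the round model, for deterministic protocols and unknown topologies, the cost is $b_q(D)$ broadcasts per node up to a factor of two. Each further $2\beta f$ of robustness lowers the exponent from $1/q$ to $1/(q+1)$. For fixed parameters, the same exponent governs the busiest node of a randomized protocol on a known undirected graph. The factor of two, the sharp dependence on $q$ for known graphs, and the exact exponent with detectable arrivals remain open.
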